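\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Best Angle Condition Attainable in Polynomial Time on the Tangent Cone to the Variety of Tensors of Bounded Tensor-Train Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The best angle condition attainable in polynomial time}
\institute{}
\maketitle

\begin{abstract}
The angle condition obtained by Vermeylen, Olikier, and Van Barel (2023) on the tangent cone to the variety of third-order tensors of bounded tensor-train rank is shown to be a computational threshold. If $\alpha\ge\beta$ are the two relative rank gaps, the square of their constant is $\alpha$. For $\alpha\le\frac12$, a polynomial-time approximate projection achieving $\alpha+c\sqrt{\alpha\beta}$ is proposed. Under the Small-Set Expansion Hypothesis, the first term is proven to be optimal, and the second to be optimal up to logarithmic factors. Under the Exponential Time Hypothesis, $\alpha$ is the exact threshold for $n\times n\times n$ tensors if one rank gap equals one. An exact threshold is also obtained for the projection onto the variety itself in every order.
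\end{abstract}

\section{Introduction}
A line-search method on a low-rank variety needs a direction in the tangent cone that is well aligned with the negative gradient \cite{SU}. We ask how well aligned such a direction can be if it has to be found in polynomial time. Let $\R^{n_1\times n_2\times n_3}_{\le(k_1,k_2)}$ be the variety of tensors of tensor-train rank (TT-rank) at most $(k_1,k_2)$, let $X$ be a point of it of TT-rank $(r_1,r_2)$, and let
\[
\cT:=T_X\R^{n_1\times n_2\times n_3}_{\le(k_1,k_2)}
\]
be the tangent cone at $X$. The points of $\cT$ nearest to a tensor $Y$ have a common norm, denoted by $\|\cP_\cT Y\|$. An \emph{approximate projection} with constant $\omega$ maps $Y$ to some $\tilde Y\in\cT$, nonzero if $\|\cP_\cT Y\|>0$, that satisfies the \emph{angle condition}
\begin{equation}\label{eq:angle}
\langle Y,\tilde Y\rangle\ge\omega\,\|\cP_\cT Y\|\,\|\tilde Y\|.
\end{equation}
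We write $s_i:=k_i-r_i$ for the rank gaps, $m_1:=n_1-r_1$, and $m_2:=n_3-r_2$. We assume that $1\le s_i\le m_i$ and, after reversing the modes if necessary, that the \emph{relative rank gaps} satisfy
\[
\alpha:=\frac{s_1}{m_1}\ \ge\ \beta:=\frac{s_2}{m_2}.
\]

Kutschan \cite{K19} obtained $\omega=1/(6\sqrt{n_1n_2n_3})$. Vermeylen, Olikier, and Van Barel \cite{VOV} obtained $\omega^2=\alpha$ by alternating truncated SVDs, and their experiment suggested that this guarantee is pessimistic. Related constructions exist for higher orders \cite{VV} and for the Tucker format \cite{GPY}. These works leave open whether a different algorithm could guarantee a much better angle. We show that, under standard complexity hypotheses, it cannot.

For rational $0<\beta\le\alpha\le\frac12$, let $\omega_*(\alpha,\beta)$ be the supremum of the constants attainable in polynomial time on all inputs with relative rank gaps $(\alpha,\beta)$. Our main result is that, for absolute constants $c,C>0$,
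\begin{equation}\label{eq:main}
\alpha+c\sqrt{\alpha\beta}\ \le\ \omega_*(\alpha,\beta)^2\ \le\ \alpha+C\sqrt{\alpha\beta\log\tfrac1\alpha\log\tfrac1\beta}.
\end{equation}
The lower bound is unconditional (Theorem~\ref{thm:alg}). The upper bound assumes the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$ (Theorem~\ref{thm:sse}). Thus, the constant of \cite{VOV} can always be improved in this range, but by a factor of at most $O(\sqrt{\log(1/\alpha)})$, and $\omega_*(\alpha,\beta)^2\to\alpha$ as $\beta\to0$. Under the Exponential Time Hypothesis, we prove that $\alpha$ is the exact threshold for $n\times n\times n$ tensors with $s_2=1$, for every fixed rational $\alpha\in(0,1)$ (Theorem~\ref{thm:eth}). We also determine an exact threshold in every order (Theorem~\ref{thm:order}).

Earlier complexity results mainly concern $X=0$ and $k_1=k_2=1$, where $\|\cP_\cT Y\|$ is the spectral norm of $Y$. This norm is NP-hard to compute \cite{HL} and, under the Exponential Time Hypothesis, hard to approximate within any constant factor \cite{HM}; see also \cite{THZ}. In that case, $\omega^2=\Omega(\log n/n)$ is attainable for $n\times n\times n$ tensors \cite{So}. The result closest to \eqref{eq:main} is due to Ghoshal and Lee \cite{GL}: under the Small-Set Expansion Hypothesis, the best ratio for finding a densest subgraph on a fraction $\alpha$ of the vertices is $\Theta(\alpha\log\frac1\alpha)$. The bipartite form of that problem is a special case of ours, so the upper bound in \eqref{eq:main} for $\alpha=\beta$ is in essence theirs. Here, we treat unequal gaps with the exact leading term, and our algorithm has to select subspaces instead of sets of vertices.

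Section~\ref{sec:prelim} collects the tools. The lower bound in \eqref{eq:main} is proven in Section~\ref{sec:alg} and the upper bound in Section~\ref{sec:sse}. The exact thresholds are established in Section~\ref{sec:eth}.

\section{Preliminaries}\label{sec:prelim}
Section~\ref{sub:forms} contains two facts about bilinear forms of matrices. Section~\ref{sub:cone} expresses the projection onto $\cT$ through such a form, and Section~\ref{sub:hyp} states the complexity hypotheses.

\subsection{Bilinear Forms of Symmetric Matrices}\label{sub:forms}
We let $\Sym^m$ denote the space of real symmetric $m\times m$ matrices, ordered by $\preceq$. For an orthogonal projection $\Pi$, we write $\Pi^\perp:=I-\Pi$.

\begin{lemma}\label{lem:cut}
Let $M\succeq0$ and $-N\preceq\Delta\preceq N$. If the orthogonal projection $\Pi$ commutes with $N$, then
\[
|\langle M,\Delta-\Pi\Delta\Pi\rangle|\le2\,\langle M,\Pi^\perp N\rangle^{1/2}\langle M,N\rangle^{1/2}.
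\]
\end{lemma}
\begin{proof}
Write $\Delta=N^{1/2}\Theta N^{1/2}$ with $-I\preceq\Theta\preceq I$. By the Cauchy--Schwarz inequality, $\langle M,S\Delta T\rangle^2\le\langle M,SNS\rangle\langle M,TNT\rangle$ for all symmetric $S$ and $T$. Apply this to both terms of $\Delta-\Pi\Delta\Pi=\Pi^\perp\Delta+\Pi\Delta\Pi^\perp$, and use $\Pi N\Pi\preceq N$. \qed
\end{proof}

The next result is the noncommutative Grothendieck inequality of Pisier \cite{Pisier} and Haagerup \cite{Haagerup}, in the algorithmic form of Naor, Regev, and Vidick \cite[Theorem~1 and \S1.2]{NRV}. The version for symmetric matrices of two sizes follows from theirs by padding with zeros and taking symmetric parts.

\begin{lemma}[\cite{NRV}]\label{lem:ncg}
There are an absolute constant $\Gamma\ge1$ and a polynomial-time algorithm with the following property. Given a bilinear form $\Lambda$ on $\Sym^m\times\Sym^{m'}$, it returns symmetric matrices $A$ and $B$ of spectral norm at most $1$ such that $\Lambda(A,B)\ge\Gamma^{-1}\E\Lambda(A',B')$ for every pair of random symmetric matrices with $\E A'^2\preceq I$ and $\E B'^2\preceq I$.
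\end{lemma}

\subsection{The Tangent Cone}\label{sub:cone}
Let $\cK_i:=\{P\in\Sym^{m_i}\mid0\preceq P\preceq I,\ \tr P\le s_i\}$. Let $N_1\in\R^{n_1\times m_1}$ and $N_3\in\R^{n_3\times m_2}$ be orthonormal bases of the orthogonal complements of the spans of the mode-$1$ and mode-$3$ vectors of $X$. A dot denotes the contraction of adjacent modes.

\begin{lemma}\label{lem:cone}
From $X$ and $Y$, one can compute $M\succeq0$ such that the bilinear form $F(P,Q):=\langle M,P\otimes Q\rangle$ satisfies
\[
\opt:=\max_{\cK_1\times\cK_2}F=\|\cP_\cT Y\|^2.
\]
From every $(P,Q)\in\cK_1\times\cK_2$, one can compute $\tilde Y\in\cT$ such that $\langle Y,\tilde Y\rangle=\|\tilde Y\|^2\ge F(P,Q)$. If $Y=N_1\cdot Z\cdot N_3^\top$, where $Z\in\R^{m_1\times n_2\times m_2}$ has slices $Z_j\in\R^{m_1\times m_2}$, then
\begin{equation}\label{eq:slices}
F(P,Q)=\sum_{j=1}^{n_2}\tr(PZ_jQZ_j^\top).
\end{equation}
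\end{lemma}
\begin{proof}
By \cite[Theorem~2.6]{K18}, in the form of \cite[Lemma~2 and Proposition~1]{VOV}, $\cT$ is a union of linear subspaces. They are indexed by the pairs $(N_1U,N_3V)$, where $U\in\R^{m_1\times s_1}$ and $V\in\R^{m_2\times s_2}$ have orthonormal columns. The orthogonal projection of $Y$ onto such a subspace has squared norm
\begin{equation}\label{eq:terms}
\|Y_0\|^2+\|U^\top Y_1\|^2+\|Y_2V\|^2+\|U^\top\cdot Z\cdot V\|^2,\qquad Z:=N_1^\top\cdot Y\cdot N_3.
\end{equation}
Here, $Y_0$ is the projection of $Y$ onto the tangent space to the fixed-rank manifold, and the matrices $Y_1$ and $Y_2$ depend only on $X$ and $Y$. All three vanish if $Y=N_1\cdot Z\cdot N_3^\top$. With row-wise vectorization, \eqref{eq:terms} equals $F(UU^\top,VV^\top)$ for
\[
M:=\frac{\|Y_0\|^2}{s_1s_2}I+\frac{Y_1Y_1^\top\otimes I}{s_2}+\frac{I\otimes Y_2^\top Y_2}{s_1}+\sum_j\mathrm{vec}(Z_j)\,\mathrm{vec}(Z_j)^\top.
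\]
If $Q\succeq0$, then $F(\cdot,Q)$ is represented by a positive semidefinite matrix. Its maximum on $\cK_1$ is therefore attained at the projection onto $s_1$ leading eigenvectors. The same holds for the other argument. Hence, two eigenvalue decompositions turn any $(P,Q)\in\cK_1\times\cK_2$ into a pair $(UU^\top,VV^\top)$ without decreasing $F$, and all claims follow. \qed
\end{proof}

Consequently, a pair with $F(P,Q)\ge\omega^2\opt$ yields \eqref{eq:angle}. Conversely, if $\tilde Y\in\cT\setminus\{0\}$ satisfies \eqref{eq:angle}, then $\langle Y,\tilde Y\rangle^2/\|\tilde Y\|^2$ lies in $[\omega^2\opt,\opt]$. An approximate projection with $\omega^2>v_0/v_1$ thus distinguishes $\opt\ge v_1$ from $\opt\le v_0$.

Our reductions specify only the tensor $Z$ in \eqref{eq:slices}. They apply to $X=0$ and to every fixed TT-rank $(r_1,r_2)$: take $X:=\sum_{i\le r_1,\,j\le r_2}e_i\otimes e_{(i-1)r_2+j}\otimes e_j$, so that $Y$ is $Z$ padded with zeros.

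\subsection{Complexity Hypotheses}\label{sub:hyp}
Tensors are given by their entries. As is customary, we describe algorithms with exact eigenvalue decompositions and exact solutions of semidefinite programs, both of which can be approximated to any accuracy in polynomial time. The reductions are deterministic and produce rational tensors.

For a regular graph with vertex set $V$, let $A$ be the adjacency matrix divided by the degree. Inner products of functions on $V$ are taken with respect to the uniform probability measure. The \emph{Small-Set Expansion Hypothesis} (SSEH) \cite{RS} states that, for every $\eta>0$, there is $\mu>0$ such that it is NP-hard to distinguish the following cases:
\begin{description}
\item[(Yes)] some $S\subseteq V$ of measure $\mu$ satisfies $\langle\one_S,A\one_S\rangle\ge(1-\eta)\mu$;
\item[(No)] every $S\subseteq V$ of measure $\mu$ satisfies $\langle\one_S,A\one_S\rangle\le\eta\mu$.
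\end{description}
We may assume that $\mu|V|\ge2$. In case (No), for every $K\ge1$,
\begin{equation}\label{eq:sse}
\langle\one_B,A\one_B\rangle\le2K^2\eta\mu\quad\text{for all $B$ of measure at most $K\mu$.}
\end{equation}
Indeed, after enlarging $B$ to measure $\mu$ if necessary, a random subset of $B$ of measure $\mu$ contains two given vertices of $B$ with probability at least $1/(2K^2)$. Taking $B=V$ shows that we may also assume that $\mu\le2\eta$.

The \emph{Exponential Time Hypothesis} (ETH) \cite{IPZ} states that 3-SAT formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$. We use it through a theorem of Harrow and Montanaro \cite[\S\S3--4]{HM}, which builds on \cite{ABDFS}.

\begin{lemma}[\cite{HM}]\label{lem:hm}
Fix $\xi>0$. From a 3-SAT formula with $\ell$ clauses, one can compute in time $2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$ a Hermitian matrix $0\preceq W\preceq I$ on $\mathbb C^N\otimes\mathbb C^N$ with the following property. The maximum of $(x\otimes y)^*W(x\otimes y)$ over unit vectors $x$ and $y$ equals $1$ if the formula is satisfiable, and is at most $\xi$ otherwise.
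\end{lemma}

\section{The Proposed Approximate Projection}\label{sec:alg}
This section establishes the lower bound in \eqref{eq:main}. The ratio $\alpha$ is attained by $P=\alpha I$ and a $Q$ that maximizes $F(I,Q)$. To exceed it, we perturb $P$ and $Q$ jointly. Proposition~\ref{prop:restrict} finds a subspace in which $Q$ can be moved at little cost, and Proposition~\ref{prop:round} shows that a profitable perturbation exists.

Assume that $\alpha\le\frac12$ and $M\ne0$, and write $s:=s_2$. Define $L\succeq0$ by $\tr(LQ)=F(I,Q)$, let $\ell_1\ge\dots\ge\ell_{m_2}$ be its eigenvalues, and work in a corresponding orthonormal eigenbasis. Scale $M$ so that $\ell_1+\dots+\ell_s=1$. Then,
\begin{equation}\label{eq:normal}
F(P,Q)\le\tr(LQ)\le1\quad\text{on }\cK_1\times\cK_2.
\end{equation}
With $\Gamma$ as in Lemma~\ref{lem:ncg}, set
\[
\varepsilon:=10^{-4},\qquad b:=\frac{\varepsilon}{(144\Gamma)^2},\qquad\eta:=b\sqrt{\beta/\alpha},\qquad\tau:=b\beta.
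\]
Note that $\tau\le\eta\le\varepsilon$ and $\tau\le\varepsilon\beta$. Furthermore, set
\[
t:=\lceil\varepsilon s\rceil,\quad j:=s-t+1,\quad\lambda:=\ell_j,\quad m:=\max\big\{s,\ \#\{i\mid\ell_i\ge(1-\eta)\lambda\}\big\}.
\]
We view $\Sym^m$ as the leading block of $\Sym^{m_2}$. Let $Q_1\in\Sym^m$ be the diagonal matrix whose first $j-1$ diagonal entries are $1$ and whose other diagonal entries are $t/(m-j+1)$.

\begin{proposition}\label{prop:restrict}
It holds that $\varepsilon\beta I_m\preceq Q_1\preceq I_m$, $\tr Q_1=s$, and $\tr(LQ_1)\ge1-\eta$. If $\opt\ge1-\varepsilon\eta$, then there are orthogonal projections $P\in\Sym^{m_1}$ and $Q\in\Sym^m$ of ranks $s_1$ and $s$ such that $F(P,Q)\ge0.95$ and $\tr(LQ)\ge1-\eta$.
\end{proposition}
\begin{proof}
The first two claims follow from $\varepsilon s\le t\le m-j+1\le m_2$. If $m=s$, then $\tr(LQ_1)=1$. Otherwise, $\ell_m\ge(1-\eta)\lambda$, and
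\[
\tr(LQ_1)\ge(1-\eta)\Big(\sum_{i<j}\ell_i+t\lambda\Big)\ge1-\eta.
\]

Let $(P,\hat Q)$ be an optimal pair of projections of ranks $s_1$ and $s$. Let $q_i\in[0,1]$ be the diagonal entries of $\hat Q$, and let $x:=\sum_{i>m}q_i$. We claim that $\lambda x\le3\varepsilon$. Since $j\ge(1-\varepsilon)s$, we have $\lambda s\le2$, which settles the case $x\le\varepsilon s$. If $x>\varepsilon s$, then $\sum_iq_i=s$ gives $\sum_{i\le j}(1-q_i)\ge x-(t-1)\ge x-\varepsilon s$. Therefore, by \eqref{eq:normal},
\begin{align*}
\varepsilon\eta\ge1-\tr(L\hat Q)&=\sum_{i\le s}(\ell_i-\ell_s)(1-q_i)+\sum_{i>s}(\ell_s-\ell_i)q_i\\
&\ge(\lambda-\ell_s)(x-\varepsilon s)+(\ell_s-\ell_{m+1})x\ \ge\ \eta\lambda(x-\varepsilon s),
\end{align*}
and the claim follows.

Let $\Pi$ project onto the first $m$ coordinates. Let $Q\in\Sym^m$ be an orthogonal projection of rank $s$ whose range contains that of $\Pi\hat Q$. Then, $Q-\Pi\hat Q\Pi$ is positive semidefinite and has trace $x$. Thus,
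\[
\tr(LQ)\ge\tr(L\Pi\hat Q\Pi)+\ell_mx\ge\tr(L\hat Q)\ge1-\eta.
\]
Finally, $T\mapsto F(P,T\hat QT^\top)^{1/2}=\|M^{1/2}(P\otimes T\hat Q)\|$ is a seminorm, and $F(P,\Pi^\perp\hat Q\Pi^\perp)\le\sum_{i>m}\ell_iq_i\le\lambda x$. Hence,
\[
F(P,Q)\ge F(P,\Pi\hat Q\Pi)\ge\big(\sqrt{1-\varepsilon}-\sqrt{3\varepsilon}\big)^2\ge0.95,
\]
as required. \qed
\end{proof}

We relax this pair to a pair of random matrices $P\in\Sym^{m_1}$ and $Q\in\Sym^m$, with means $\bar P$ and $\bar Q$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\E F(P,Q)\\
\text{subject to}\quad&\E(\tr P-s_1)^2=\E(\tr Q-s)^2=0,\quad\E P^2\preceq\bar P,\quad\E Q^2\preceq\bar Q,\\
&0\preceq\E[P\otimes Q]\preceq I\otimes\bar Q,\quad\tr(L\bar Q)\ge1-\eta.
\end{aligned}
\end{equation}
Every expression in \eqref{eq:sdp} is linear in the second-moment matrix of the vector formed by $1$ and the entries of $P$ and $Q$. Every positive semidefinite matrix with leading entry $1$ is such a moment matrix, for a Gaussian pair. Thus, \eqref{eq:sdp} is a semidefinite program of polynomial size. Since $\bar P^2\preceq\E P^2\preceq\bar P$, and likewise for $\bar Q$, the means of a feasible pair belong to $\cK_1\times\cK_2$.

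Given a feasible pair, define in $\Sym^m$
\[
Q_0:=\tfrac{1-\eta}2(\bar Q+Q_1),\qquad D:=\tfrac14(\bar Q-\bar Q^2+\tau I_m).
\]
We have $Q_0\succeq\frac14(\bar Q+\tau I_m)$ and $I_m-Q_0\succeq\eta I_m+\frac14(I_m-\bar Q)$. Therefore,
\begin{equation}\label{eq:slack}
D\preceq Q_0\preceq I_m-D,\qquad\tr Q_0\le s,\qquad\tr(LQ_0)\ge1-2\eta.
\end{equation}
For $A\in\Sym^{m_1}$ and $B\in\Sym^m$, define two traceless matrices and a bilinear form by
\begin{equation}\label{eq:Lambda}
\begin{gathered}
G_A:=A-\frac{\tr A}{m_1}I,\qquad H_B:=D^{1/2}BD^{1/2}-\frac{\tr(DB)}{\tr D}D,\\
\Lambda(A,B):=F(G_A,H_B).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:round}
Assume that a feasible pair of \eqref{eq:sdp} satisfies $\E F(P,Q)\ge0.95$ and $F(\bar P,\bar Q)\le1.1\alpha$. Then, the matrices returned by Lemma~\ref{lem:ncg} for \eqref{eq:Lambda} satisfy $\Lambda(A,B)\ge12\eta$.
\end{proposition}
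\begin{proof}
The matrices $G:=P-\bar P$ and $H:=Q-\bar Q$ are almost surely traceless, $\E G^2\preceq\bar P$, and $\E H^2\preceq\bar Q-\bar Q^2\preceq4D$. Let
\[
\Delta:=\E[G\otimes H]=\E[P\otimes Q]-\bar P\otimes\bar Q,\qquad N:=I\otimes\bar Q.
\]
Then, $-N\preceq\Delta\preceq N$, $\langle M,N\rangle\le1$, and $\langle M,\Delta\rangle\ge0.95-0.55=0.4$.

Let $\Pi$ be the spectral projection of $\bar P$ for the interval $[0,\alpha/\varepsilon]$. Since $\Pi^\perp\preceq(\varepsilon/\alpha)\bar P$, we have $\tr\Pi^\perp\le\varepsilon m_1$ and $F(\Pi^\perp,\bar Q)\le1.1\varepsilon$. Lemma~\ref{lem:cut}, applied with $\Pi\otimes I$, gives
\[
\E F(\Pi G\Pi,H)\ge0.4-2\sqrt{1.1\varepsilon}\ge0.37.
\]
Moreover, $\tr(\Pi G\Pi)=-\tr(\Pi^\perp G)$, so
\[
\big|\E[\tr(\Pi G\Pi)\,F(I,H)]\big|=|\langle\Pi^\perp\otimes L,\Delta\rangle|\le\langle\Pi^\perp\otimes L,N\rangle\le\varepsilon m_1.
\]
It follows that $\E F(G_{\Pi G\Pi},H)\ge0.37-\varepsilon\ge\frac13$.

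Now, let $A':=\sqrt{\varepsilon/\alpha}\,\Pi G\Pi$ and $B':=\frac{\sqrt\tau}4D^{-1/2}HD^{-1/2}$. Then, $\E A'^2\preceq(\varepsilon/\alpha)\Pi\bar P\Pi\preceq I$. Since $D^{-1}\preceq(4/\tau)I_m$, we also have
\[
\E B'^2=\tfrac\tau{16}D^{-1/2}\,\E[HD^{-1}H]\,D^{-1/2}\preceq\tfrac14D^{-1/2}\,\E[H^2]\,D^{-1/2}\preceq I_m.
\]
As $H$ is traceless, $H_{B'}=\frac{\sqrt\tau}4H$. Therefore, $\E\Lambda(A',B')\ge\frac1{12}\sqrt{\varepsilon\tau/\alpha}=12\Gamma\eta$, and Lemma~\ref{lem:ncg} completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:alg}
There is an absolute constant $c>0$ such that, whenever $\beta\le\alpha\le\frac12$, Algorithm~\ref{alg:main} runs in time polynomial in $n_1n_2n_3$ and its output satisfies \eqref{eq:angle} with $\omega^2=\alpha+c\sqrt{\alpha\beta}$.
\end{theorem}
\begin{proof}
We have $-2I\preceq G_A\preceq2I$ and $-2D\preceq H_B\preceq2D$. By $\alpha\le\frac12$ and \eqref{eq:slack}, all candidates belong to $\cK_1\times\cK_2$. We show that one of them has value at least $\alpha(1+\varepsilon\eta)\opt$. By Lemma~\ref{lem:cone}, this proves the theorem with $c:=\varepsilon b$.

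The first candidate has value $\alpha$, which suffices if $\opt<1-\varepsilon\eta$. Otherwise, the pair from Proposition~\ref{prop:restrict} is feasible for \eqref{eq:sdp}, whose optimal value is therefore at least $0.95$. Recall that $\opt\le1$. If $F(\bar P,\bar Q)>1.1\alpha$, then the second candidate suffices. If not, by \eqref{eq:slack} and Proposition~\ref{prop:round},
\[
\frac{F(P_+,Q_+)+F(P_-,Q_-)}2=\alpha\tr(LQ_0)+\frac\alpha4\Lambda(A,B)\ge\alpha(1+\eta),
\]
and one of the last two candidates suffices. \qed
\end{proof}

Two remarks on Algorithm~\ref{alg:main} are in order. First, the degree of its running time does not depend on $\alpha$ or $\beta$, which may thus tend to zero as the dimensions grow. Second, its purpose is to locate the threshold: the constant $c$ is tiny, and the method of \cite{VOV} is far cheaper.

\begin{algorithm}
\caption{Approximate projection onto $\cT$}\label{alg:main}
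\begin{algorithmic}[1]
\REQUIRE $X$, $Y$, and $(k_1,k_2)$ with $\beta\le\alpha\le\frac12$.
\STATE Compute $M$. If $M=0$, return $0$. Otherwise, scale $M$ and compute $L$, $m$, and $Q_1$.
\STATE Take $(\alpha I,\mathrm{diag}(I_s,0))$ as the first candidate.
\IF{\eqref{eq:sdp} is feasible}
\STATE Solve \eqref{eq:sdp} and add the candidate $(\bar P,\bar Q)$.
\STATE Compute $(A,B)$ by applying Lemma~\ref{lem:ncg} to \eqref{eq:Lambda}.
\STATE Add the candidates $(P_\pm,Q_\pm):=\big(\alpha(I\pm\frac12G_A),\ Q_0\pm\frac12H_B\big)$.
\ENDIF
\ENSURE The tensor $\tilde Y$ given by Lemma~\ref{lem:cone} for a candidate that maximizes $F$.
\end{algorithmic}
\end{algorithm}

\section{A Bound on Every Approximate Projection}\label{sec:sse}
This section establishes the upper bound in \eqref{eq:main}. As in \cite{RS,RST,GL}, the reduction uses randomly permuted tuples of vertices. Here, the two tuples have different lengths, and the loss in the analysis must vanish with the ratio of these lengths. We reveal one coordinate at a time, in the spirit of \cite{DMN}. Each step is controlled by the following variant of the level-one inequality \cite[Chap.~5]{OD}.

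\begin{proposition}\label{prop:level}
Let $f:V^n\to[0,1]$ be invariant under permutations of its arguments and have mean $u$. Let $0<\theta\le\gamma\le\frac12$, $\varphi(v):=\E[f\mid x_1=v]-u$, and $\varphi^\circ:=\varphi\one_{\{|\varphi|\le\theta\}}$. Then,
\[
n\|\varphi\|^2\le1,\qquad\sqrt n\,\|\varphi^\circ\|\le2(u+\gamma)\sqrt{\log(1/\gamma)}.
\]
\end{proposition}
\begin{proof}
The function $\sum_i\varphi(x_i)$ is an orthogonal projection of $f$, which gives the first bound. For the second, we may assume that $u>0$. Let $\sigma^2:=n\|\varphi^\circ\|^2$, $\zeta:=\sum_i(\varphi^\circ(x_i)-\E\varphi^\circ)$, and $\lambda:=1/(2(u+\gamma))$. Then, $\E[f\zeta]=\sigma^2$. The terms of $\lambda\zeta$ are independent and lie in $[-1,1]$, where $e^z\le1+z+z^2$. Thus, $\E e^{\lambda\zeta}\le e^{\lambda^2\sigma^2}$. Jensen's inequality for the density $f/u$ yields
\[
\lambda\sigma^2/u\le\log\E[(f/u)e^{\lambda\zeta}]\le\lambda^2\sigma^2+\log(1/u).
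\]
Since $\lambda u\le\frac12$, we obtain $\sigma^2\le4(u+\gamma)u\log(1/u)$. Finally, $u\log(\gamma/u)\le\gamma/e\le\gamma\log(1/\gamma)$, so $u\log(1/u)\le(u+\gamma)\log(1/\gamma)$. \qed
\end{proof}

\begin{theorem}\label{thm:sse}
Assume SSEH and $\mathrm P\ne\mathrm{NP}$. There is an absolute constant $C$ such that, for all rational $0<\beta\le\alpha\le\frac12$, every polynomial-time approximate projection for inputs with relative rank gaps $(\alpha,\beta)$ has
\[
\omega^2\le\alpha+C\sqrt{\alpha\beta\log(1/\alpha)\log(1/\beta)}.
\]
\end{theorem}
\begin{proof}
Let $\kappa:=\sqrt{\log(1/\alpha)\log(1/\beta)}$ and $t:=\kappa\sqrt{\beta/\alpha}$. We have to show that $\omega^2\le\alpha(1+Ct)$. Let $p:=1-\beta$ if $t\le\frac14$, and $p:=1/(8t)$ otherwise. In both cases, $p\le1-\beta$. Take an instance of the small-set expansion problem with parameters $\eta$ and $\mu\le2\eta$. In this proof, $o(\cdot)$, $O(\cdot)$, and $\Theta(\cdot)$ refer to $\eta\to0$ with $\alpha$ and $\beta$ fixed, uniformly in the graph. Define
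\[
R_1:=\Big\lfloor\frac{\log(1-\alpha)}{\log(1-\mu)}\Big\rfloor,\qquad R_2:=\Big\lfloor\frac{\log(1-\beta)}{\log(1-\mu)}\Big\rfloor,\qquad R:=\lfloor pR_2\rfloor.
\]
These integers are $\Theta(1/\mu)$, and $R_2\le R_1$. By convexity of $z\mapsto-\log(1-z)$, we have $R_2/R_1\le\beta/\alpha+o(1)$.

\emph{Construction.} Draw $x\in V^{R_1}$ and $y\in V^{R_2}$ as follows. For $i\le R$, the pair $(x_i,y_i)$ is a uniformly random directed edge. All other coordinates are uniformly random vertices, and all these choices are independent. Then, permute $x$ and $y$ by independent random permutations. Finally, append to each an independent uniform element of $\{1,\dots,q\}$, where $q$ is a common denominator of $\alpha$ and $\beta$.

Let $m_i:=q|V|^{R_i}$, $s_1:=\alpha m_1$, and $s_2:=\beta m_2$. Let $Z$ have one slice $e_xe_y^\top$ for each of the $n_2$ equally likely runs of this experiment. For fixed $\eta$, its size is polynomial. By \eqref{eq:slices}, $F$ depends only on the diagonals of $P$ and $Q$, and
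\[
\opt/n_2=\max\E[f(x)g(y)],
\]
where $f$ and $g$ range over the $[0,1]$-valued functions with means at most $\alpha$ and $\beta$.

\emph{Case (Yes).} Let $f$ and $g$ indicate the tuples that meet $S$. Their means are at most $\alpha$ and $\beta$, and
\begin{equation}\label{eq:yes}
\opt/n_2\ge1-(1-(1-\eta)\mu)^R=1-(1-\beta)^p-o(1)\ge p\beta-o(1).
\end{equation}

\emph{Case (No).} We may assume that the means of $f$ and $g$ are exactly $\alpha$ and $\beta$. By averaging, we may also assume that both functions are symmetric and ignore the appended element. The permutations can then be omitted. For $0\le i\le R$, let
\[
f_i:=\E[f\mid x_1,\dots,x_i],\quad g_i:=\E[g\mid y_1,\dots,y_i],\quad h_i:=\E[(f_i+\alpha)(g_i+\beta)].
\]
Then, $h_0=4\alpha\beta$ and $h_R=\E[fg]+3\alpha\beta$.

Fix $i<R$ and the first $i$ pairs. Write $f_{i+1}=f_i+\varphi(x_{i+1})$ and $g_{i+1}=g_i+\psi(y_{i+1})$. The conditional mean of $(f_{i+1}+\alpha)(g_{i+1}+\beta)$ is $(f_i+\alpha)(g_i+\beta)+\langle\varphi,A\psi\rangle$. Let $\theta:=\eta^{1/13}$, which is at most $\beta$ for small $\eta$. We apply Proposition~\ref{prop:level} to $f$ and $g$ as functions of their remaining $R_1-i$ and $R_2-i$ arguments, with $\gamma=\alpha$ and $\gamma=\beta$. Both numbers of arguments are at least $\beta R_2$, so $\|\varphi\|^2$ and $\|\psi\|^2$ are $O(\mu)$. Moreover,
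\[
\langle\varphi^\circ,A\psi^\circ\rangle\le\|\varphi^\circ\|\,\|\psi^\circ\|\le a_i(f_i+\alpha)(g_i+\beta),\qquad a_i:=\frac{4\kappa}{\sqrt{(R_1-i)(R_2-i)}}.
\]
The sets $B:=\{|\varphi|>\theta\}$ and $B':=\{|\psi|>\theta^3\}$ have measures $O(\mu/\theta^2)$ and $O(\mu/\theta^6)$. Since $|\varphi|\le1$ and $|\psi|\le1$, applying \eqref{eq:sse} to $B\cup B'$ gives
\[
|\langle\varphi-\varphi^\circ,A\psi\rangle|\le\langle\one_B,A(\theta^3+\one_{B'})\rangle=O(\theta\mu)+O(\theta^{-12}\eta\mu)=O(\theta\mu).
\]
Exchanging the roles of $\varphi$ and $\psi$ gives the same bound for $\langle\varphi^\circ,A(\psi-\psi^\circ)\rangle$. Therefore, $h_{i+1}\le(1+a_i)h_i+O(\theta\mu)$. With $a:=\sum_{i<R}a_i$, it follows that
\begin{equation}\label{eq:no}
\opt/n_2\le e^a\big(4\alpha\beta+O(\theta)\big)-3\alpha\beta.
\end{equation}

\emph{Conclusion.} Assume first that $t\le\frac14$. Since $\kappa\ge\log2$, we have $\beta/\alpha<0.14$. For small $\eta$, this gives $a\le8\kappa\sqrt{R_2/(R_1-R_2)}\le12t$. Letting $\eta\to0$ in \eqref{eq:yes} and \eqref{eq:no}, we obtain
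\[
\omega^2\le\alpha\,\frac{4e^{12t}-3}{1-\beta}\le\alpha(1+Ct),
\]
where we have used $\beta\le t/\log2$. Assume now that $t>\frac14$. Then, $p<\frac12$, and $a\le8\kappa R/\sqrt{R_1R_2}\le8pt+o(1)=1+o(1)$. Hence, $\omega^2\le(4e-3)\alpha/p\le64\alpha t$. \qed
\end{proof}

\section{Exact Thresholds}\label{sec:eth}
In this section, one rank gap equals one and SSEH is replaced by ETH. Both theorems rest on the following proposition, which turns Lemma~\ref{lem:hm} into a gap between a concentrated function and a nearly bounded one. Contractions with random vectors were used for a related purpose in \cite{BBHKSZ}.

\begin{proposition}\label{prop:flat}
Fix $\varepsilon\in(0,1)$ and an integer $J\ge1$. From a 3-SAT formula with $\ell$ clauses, one can compute in time $2^{o(\ell)}$ a finite set $\Omega$ and rational matrices $K_w\in\R^{a\times b}$, $w\in\Omega^J$, such that, for uniformly random $w$:
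\begin{enumerate}
\item $\E\|K_wz\|^2\le2$ for every unit vector $z$;
\item if the formula is satisfiable, then there are a unit vector $z$ and a set $B\subseteq\Omega$ with $|B|\le\varepsilon|\Omega|$ such that $\E[\one_{B^J}(w)\|K_wz\|^2]\ge1-\varepsilon$;
\item if it is not, then $\E\max\{\|K_wz\|^2-1,0\}\le\varepsilon$ for every unit vector $z$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $W$ be as in Lemma~\ref{lem:hm}, with $\xi$ chosen below. Let $g\in\R^N$ have $8$-wise independent entries, equal to $2$, $-2$, and $0$ with probabilities $\frac18$, $\frac18$, and $\frac34$. By evaluating polynomials of degree at most $7$ over a field of characteristic $2$, we can take $g$ uniform on an explicit multiset $\mathcal G$ of size $O(N^8)$. For $S\in\Sym^N$,
\begin{equation}\label{eq:var}
\E[g^\top Sg]=\tr S,\qquad\mathrm{Var}(g^\top Sg)=2\tr S^2+\sum_iS_{ii}^2\in[2\tr S^2,3\tr S^2].
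\end{equation}
For a constant $t$ chosen below, let $\Omega:=\mathcal G^t$ and
\[
K_w:=\bigotimes_{i=1}^{tJ}\big((g_i^\top\otimes I)W\big),\qquad w=(g_1,\dots,g_{tJ}).
\]
We prove the claims for these complex matrices, with $1$ in place of $2$ in the first one and with errors at most $\varepsilon/2$ in the other two expectations. It then suffices to separate real and imaginary parts and to round the entries.

Let $z_0:=z$. Let $z_i$ result from applying the $i$th factor of $K_w$ to $z_{i-1}$, and let $\nu_i:=\|z_i\|^2$. Given $g_1,\dots,g_{i-1}$, we have $\nu_i=g_i^\top S_ig_i$ for a real matrix $S_i\succeq0$. Since $W$ is a contraction, $\tr S_i\le\nu_{i-1}$. Thus, $\E\nu_i\le1$, which proves the first claim.

Assume that the formula is unsatisfiable. For every real unit vector $u$, the squared spectral norm of $(u^\top\otimes I)W$ is $\max_{\|y\|=1}\|W(u\otimes y)\|^2$, which is at most $\xi$ because $W^2\preceq W$. Hence, $S_i\preceq\xi\nu_{i-1}I$ and $\tr S_i^2\le\xi\nu_{i-1}^2$. By \eqref{eq:var}, $\E|\nu_i-\tr S_i|\le\sqrt{3\xi}\,\E\nu_{i-1}\le\sqrt{3\xi}$. Since $\nu_i-\nu_{i-1}\le|\nu_i-\tr S_i|$,
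\begin{equation}\label{eq:flat}
\E\max\{\nu_{tJ}-1,0\}\le tJ\sqrt{3\xi}.
\end{equation}

Assume that the formula is satisfiable. Then, $W(x\otimes y)=x\otimes y$ for some unit vectors $x$ and $y$. For $z:=(x\otimes y)^{\otimes tJ}$, we have $\|K_wz\|^2=\prod_i|g_i^\top x|^2$. Consider $\chi:=|g^\top x|^2=g^\top\mathrm{Re}(xx^*)g$. As $\mathrm{Re}(xx^*)$ has trace $1$ and rank at most $2$, \eqref{eq:var} gives $\E\chi=1$ and $\mathrm{Var}\,\chi\ge1$. By $8$-wise independence and Khintchine's inequality, $\E\chi^4$ is bounded by an absolute constant. The H\"older and Cauchy--Schwarz inequalities give
\[
1\le(\E|\chi-1|)^2\,\E|\chi-1|^4,\qquad(\E|\chi-1|)^2\le4-4(\E\sqrt\chi)^2.
\]
Therefore, $\E\sqrt\chi\le\rho$ for an absolute constant $\rho<1$. On $\Omega$, let $\pi:=\prod_{i\le t}|g_i^\top x|^2$ and $B:=\{\pi>1/\varepsilon\}$. Since $\E\pi=1$, we have $|B|\le\varepsilon|\Omega|$, and
\[
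\E[\pi\one_B]\ge1-\varepsilon^{-1/2}\E\sqrt\pi\ge1-\varepsilon^{-1/2}\rho^t.
\]
The expectation in the second claim equals $(\E[\pi\one_B])^J$. Choose $t$ so that it is at least $1-\varepsilon/2$, and then $\xi$ so that \eqref{eq:flat} is at most $\varepsilon/2$. \qed
\end{proof}

\begin{theorem}\label{thm:eth}
Assume ETH and fix a rational $\alpha\in(0,1)$. On $n\times n\times n$ tensors with $k_1-r_1=\alpha(n-r_1)$ and $k_2-r_2=1$, no polynomial-time approximate projection has a constant $\omega$ with $\omega^2>\alpha$. Thus, the constant of \cite{VOV} is optimal for these inputs.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:flat} with $J=1$ and $\varepsilon\le\alpha$. Let $k\ge8/\varepsilon^2$ be a perfect square. Let $\sigma\in\{\pm k^{-1/2}\}^{k\times a}$ have $4$-wise independent uniform entries, drawn from a multiset of polynomial size. For every $v$, the variable $\|\sigma v\|^2$ has mean $\|v\|^2$ and variance at most $2\|v\|^4/k$. Hence, for every unit vector $z$,
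\begin{equation}\label{eq:sketch}
\E\big|\|\sigma K_wz\|^2-\|K_wz\|^2\big|\le2\sqrt{2/k}\le\varepsilon.
\end{equation}
The symmetric matrices
\[
E_i:=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(k-i)},\qquad1\le i\le k,
\]
anticommute and square to $I$. Thus, $E(v):=\sum_iv_iE_i$ satisfies $E(v)^2=\|v\|^2I$.

Let $S(z)\in\Sym^{m_1}$ be block diagonal, with $q$ copies of $E(\sigma K_wz)$ for each pair $(w,\sigma)$. Here, $q$ is a multiple of the denominator of $\alpha$ such that $m_1\ge b+r_2+r_1r_2$. Since $S(z)$ is linear in $z$, it equals $Z\cdot z$ for a rational tensor $Z$. Set $n:=m_1+r_1$ and pad $Z$ with zeros to the size $m_1\times n\times(n-r_2)$. This size is $2^{o(\ell)}$.

By \eqref{eq:slices}, $F(P,zz^\top)=\tr(PS(z)^2)$, and $S(z)^2$ is diagonal with entries $\|\sigma K_wz\|^2$. Therefore,
\[
\opt/m_1=\max\E\big[f(w,\sigma)\|\sigma K_wz\|^2\big],
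\]
where $z$ ranges over the unit vectors and $f$ over the $[0,1]$-valued functions with mean at most $\alpha$. By Proposition~\ref{prop:flat} and \eqref{eq:sketch}, this is at least $1-2\varepsilon$ if the formula is satisfiable, and at most $\alpha+2\varepsilon$ otherwise. If $\omega^2>\alpha$ and $\varepsilon$ is small enough, the approximate projection thus decides 3-SAT in time $2^{o(\ell)}$. \qed
\end{proof}

The variety of tensors of order $d$ and bounded TT-rank is its own tangent cone at $0$. Angle conditions for this cone are used in \cite{VV} to reduce the rank. The last theorem shows that the losses of the successive truncated SVDs multiply for every polynomial-time algorithm.

\begin{theorem}\label{thm:order}
Fix $d\ge3$ and rational $\alpha_1,\dots,\alpha_{d-2}\in(0,1)$. Consider the varieties $\R^{n_1\times\dots\times n_d}_{\le(k_1,\dots,k_{d-1})}$ with $k_j=\alpha_jk_{j-1}n_j$ for $j\le d-2$, where $k_0:=1$. An approximate projection onto them with $\omega^2=\alpha_1\cdots\alpha_{d-2}$ can be computed by $d-1$ truncated SVDs. Under ETH, no larger constant is attainable in polynomial time, even if $k_{d-1}=1$.
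\end{theorem}
\begin{proof}
Truncate the last unfolding of $Y$ to rank $k_{d-1}$. By the Eckart--Young theorem, the norm of the result is at least that of the exact projection. Then, perform the first $d-2$ steps of the TT-SVD \cite{Oseledets}. Step $j$ truncates a matrix with $k_{j-1}n_j$ rows to rank $k_j$, and so retains at least a fraction $\alpha_j$ of the squared norm. The output is the orthogonal projection of $Y$ onto a linear subspace of the variety, which proves the first claim.

For the second, apply Proposition~\ref{prop:flat} with $J:=d-2$ and $\varepsilon\le\min_j\alpha_j$. Index each of the first $J$ modes by $\Omega\times\{1,\dots,q\}$, where $q$ is a common denominator of the $\alpha_j$. A multi-index $i$ of these modes determines some $w(i)\in\Omega^J$. Let $\nu:=n_1\cdots n_J$, $n_{d-1}:=\nu a$, and $n_d:=b$. Define $Y$ by requiring that the $i$th mode-$(d-1)$ vector of $Y\cdot z$ be $e_i\otimes K_{w(i)}z$. These vectors are mutually orthogonal. Hence, for every orthogonal projection $P$ on $\R^\nu$ and every unit vector $z$,
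\begin{equation}\label{eq:order}
\|(P\otimes I\otimes zz^\top)Y\|^2=\sum_iP_{ii}\|K_{w(i)}z\|^2.
\end{equation}
Every point of the variety is fixed by some $P\otimes I\otimes zz^\top$ with $P$ of rank $k_J=\alpha_1\cdots\alpha_J\nu$. If the formula is unsatisfiable, the exact projection therefore has squared norm at most $(\alpha_1\cdots\alpha_J+\varepsilon)\nu$.

If it is satisfiable, let $P:=P_1\otimes\dots\otimes P_J$, where $P_j$ projects onto $\alpha_jn_j$ coordinates that include $B\times\{1,\dots,q\}$. The range of $P\otimes I\otimes zz^\top$ lies in the variety, and \eqref{eq:order} is at least $(1-\varepsilon)\nu$ for the vector $z$ of Proposition~\ref{prop:flat}. Since $\varepsilon$ is arbitrarily small, the claim follows. \qed
\end{proof}

Three questions remain open. The first is whether the logarithmic factors in \eqref{eq:main} are needed. The second is whether SSEH and ETH can be replaced by $\mathrm P\ne\mathrm{NP}$ alone. The third concerns relative rank gaps that both decay polynomially with the dimensions, a regime that our hardness results do not cover.

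\end{document}
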